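# Lumped finite elements for mildly nonlinear elliptic equations on arbitrary meshes: how convergence depends on the nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lumped piecewise linear approximation of $Au+\phi(u)=f$, with $\phi$ continuous and nondecreasing and $f\in H^{-1}$. The mesh size tends to zero, and the angles are unrestricted. On a polygon we give, for each $\phi$, a necessary and sufficient condition for convergence with all data. In dimensions two and three we determine, for odd $\phi$ and any second nonlinearity $\psi$, exactly when convergence for $\phi$ implies convergence for $\psi$ on all mesh sequences. In particular, convergence for linear problems always implies convergence for $\psi$ if and only if $\psi$ grows at most like $e^{Ct^2}$ in the plane, or like $|t|^5$ in space. For any faster growth we construct meshes on which all linear problems converge, while the nonlinear discrete solutions for a nonzero constant load tend to zero.

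## 1. – INTRODUCTION

This paper concerns the Dirichlet problem

$$Au+\phi(u)=f\ \text{ in }\Omega,\qquad u|_\Gamma=0,\tag{1.1}$$

where

- $\Omega\subset\mathbb R^N$, $N=2$ or $3$, is a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$;
- $A$ is defined by a continuous elliptic form on $H^1_0(\Omega)$, not necessarily symmetric, and $f\in H^{-1}(\Omega)$;
- $\phi$ is a *nonlinearity*, that is, a continuous nondecreasing function on $\mathbb R$ with $\phi(0)=0$.

For $N=2$, CHAN–GLOWINSKI [1, Theorem 3.2] prove that the lumped finite element solutions converge in $H^1_0(\Omega)$ if the angles of the triangles are bounded below. We replace this hypothesis by a necessary and sufficient one, and we show how the answer depends on $\phi$.

Section 2 states the two main theorems and reduces convergence to an approximation property. Section 3 proves the criterion for $N=2$. Sections 4 and 5 compare an odd nonlinearity with an arbitrary one for $N=2,3$: the first proves that a growth condition is sufficient, and the second that it is necessary.

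For general monotone nonlinearities, VEXLER [1] obtains error estimates on quasi-uniform meshes of convex domains, with $f\in L^2$ and exact integration. BANK–HOLST–SZYPOWSKI–ZHU [1] treat critical growth on shape-regular meshes.

Degenerate meshes have mainly been studied for linear problems. The maximum angle condition (BABUŠKA–AZIZ [1]) and the circumradius condition (KOBAYASHI–TSUCHIYA [1]) are sufficient. The refinement argument of HANNUKAINEN–KOROTOV–KŘÍŽEK [1] shows that they are not necessary, and OSWALD [1] proves that divergence can occur. The closest work is KUČERA [1], which gives separate necessary and sufficient conditions for Poisson's equation. These works do not address the influence of $\phi$ on the class of admissible meshes.

We borrow several ideas. Testing on quadratics goes back to Korovkin's theorem on positive operators. Section 3 uses the mean value weights of FLOATER [1], the very weak Hessian determinant (see IWANIEC [1]), and Widman's hole-filling argument. It also uses a discrete form of Bernstein's observation that solutions of plane elliptic equations are saddle-shaped. Section 5 combines the Babuška–Aziz locking mechanism with hanging nodes viewed as averaging relations, as in the T-graphs of KENYON–SHEFFIELD [1].

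## 2. – THE APPROXIMATE PROBLEM. MAIN RESULTS

### 2.1. Formulation of the problems

Let $V=H^1_0(\Omega)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and let $\mathcal D(O)=C_c^\infty(O)$. The form of $A$ satisfies $a(v,v)\ge\alpha\|v\|_V^2$ with $\alpha>0$. Put $\Phi(t)=\int_0^t\phi$ and $j(v)=\int_\Omega\Phi(v)$. The solution of (1.1) is the unique $u\in V$ such that

$$a(u,v-u)+j(v)-j(u)\ge\langle f,v-u\rangle\qquad\forall v\in V,\tag{$\pi$}$$

and $j(u)<\infty$; see CHAN–GLOWINSKI [1, Sec. 2].

A *mesh sequence* is any sequence $(\mathcal T_h)$ of conforming simplicial meshes of $\overline\Omega$ whose largest diameter $h$ tends to zero. Let $X_h$ be the space of continuous piecewise affine functions, $V_h=X_h\cap V$, and $I_h$ the nodal interpolation. With $P$ running over the nodes, set

$$m_P=\frac1{N+1}\sum_{T\ni P}|T|,\qquad j_h(v)=\sum_Pm_P\Phi(v(P)).$$

The approximate solution is the unique $u_h\in V_h$ with

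$$a(u_h,v_h)+\sum_Pm_P\,\phi(u_h(P))\,v_h(P)=\langle f,v_h\rangle\qquad\forall v_h\in V_h.\tag{$P_h$}$$

Equivalently, it solves the inequality $(\pi_h)$ obtained from $(\pi)$ by using $V_h$ and $j_h$. Testing with $u_h$ shows that $(u_h)$ is bounded in $V$. By convexity, $j\le j_h$ on $X_h$. Also $j_h(v)\to j(v)$ for $v\in C(\overline\Omega)$.

**Definition 2.1.** A mesh sequence is *$\phi$-convergent* if $u_h\to u$ in $V$ for every form $a$ as above and every $f\in H^{-1}(\Omega)$.

For an open set $O$ and a continuous $w\in H^1(O)$, define

$$[w]_{\Phi,h,O}=\inf\Big\{s>0:\sum_{P\in O}m_P\Phi\big(w(P)/s\big)\le1\Big\},\qquad E_h(w;O)=\|w\|_{H^1(O)}+[w]_{\Phi,h,O}.$$

We omit $O$ when $O=\Omega$. The gauge $[\,\cdot\,]$ is subadditive and positively homogeneous, but need not be even. Uniformly in $h$,

$$[w]\le C\|w\|_\infty,\qquad [cw]\le\|c\|_\infty[w]\quad\text{for functions }c\ge0.\tag{2.1}$$

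### 2.2. Statement of the results

**Theorem 2.1.** *Let $N=2$ and let $\phi$ be any nonlinearity. A mesh sequence is $\phi$-convergent if and only if each point of $\Omega$ lies in an open disc $\omega\Subset\Omega$ such that*

$$\lim_{h\to0}\ \inf_{p_h\in X_h}E_h(p_h-p;\omega)=0\qquad\text{for }p=\pm x_1^2,\ \pm x_1x_2,\ \pm x_2^2.\tag{2.2}$$

**Theorem 2.2.** *Let $N\in\{2,3\}$, and let $\phi,\psi$ be nonlinearities with $\phi$ odd. The following are equivalent.*

*(i) On every $\Omega\subset\mathbb R^N$ as above, every $\phi$-convergent mesh sequence is $\psi$-convergent.*

*(ii) There is $C>0$ such that, for all $t\in\mathbb R$,*

$$|\psi(t)|\le\begin{cases}\big(1+|\phi(Ct)|\big)\,e^{C(1+t^2)}&\text{if }N=2,\\ C\big(1+|\phi(Ct)|+|t|^5\big)&\text{if }N=3.\end{cases}$$

*If (ii) fails, there are a $\phi$-convergent mesh sequence on $(0,1)^N$ and a load $f\in\{1,-1\}$ for which the discrete solutions of $-\Delta u+\psi(u)=f$ tend to $0$ in $V$.*

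The choice $\phi=0$ gives the thresholds announced in the abstract.

**Remark 2.1.** Let $R_T$ be the circumradius of a triangle $T$, $h_T$ its diameter and $\theta$ its largest angle. The derivative of $I_hp-p$ in the direction of any side is $O(h_T)$ on $T$. Hence $|\nabla(I_hp-p)|\le Ch_T/\sin\theta=2CR_T$. The gauge of $I_hp-p$ is zero, so (2.2) holds for every $\phi$ whenever $\sum_T|T|R_T^2\to0$. If all angles are at least $\theta_0>0$, then $R_T\le h/(2\sin\theta_0)$. Thus Theorem 2.1 contains the theorem of Chan and Glowinski.

### 2.3. An equivalent approximation property

**Proposition 2.1.** *A mesh sequence is $\phi$-convergent if and only if*

$$\inf_{v_h\in V_h}E_h(v_h-v)\to0\qquad\forall v\in\mathcal D(\Omega).\tag{2.3}$$

**Proof.** *(i) Necessity.* Fix $a$, $v\in\mathcal D(\Omega)$ and $\lambda>0$. The function $u=\lambda v$ solves $(\pi)$ with $f=Au+\phi(u)$, so $u_h\to u$ in $V$.

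Let $q_hw$ equal $w(P)$ on the barycentric cell of $P$, which has measure $m_P$. On any mesh $|q_hu_h-u_h|\le h|\nabla u_h|$. Therefore $q_hu_h\to u$ in $L^2$. By $(P_h)$,

$$\int_\Omega\phi(q_hu_h)\,q_hu_h=\langle f,u_h\rangle-a(u_h,u_h)\longrightarrow\int_\Omega\phi(u)\,u .$$

The integrands are nonnegative and converge in measure, so they converge in $L^1$ by Scheffé's lemma. Convexity and $\Phi(t)\le t\phi(t)$ give

$$0\le\Phi\big(\tfrac12q_h(u_h-u)\big)\le\tfrac12\phi(q_hu_h)\,q_hu_h+\tfrac12\max_{\overline\Omega}\Phi(-u).$$

By Vitali's theorem, $j_h((u_h-u)/2)\to0$. Hence $\limsup E_h(u_h/\lambda-v)\le2/\lambda$. Since $\lambda$ is arbitrary, (2.3) follows.

*(ii) Sufficiency.* Let $v\in\mathcal D(\Omega)$ and $E_h(v_h-v)\to0$. For fixed $s\in(0,1)$ and small $h$,

$$j_h(v_h)\le(1-s)\,j_h\Big(\frac v{1-s}\Big)+s\,j_h\Big(\frac{v_h-v}s\Big)\le(1-s)\,j_h\Big(\frac v{1-s}\Big)+s.$$

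Letting $h\to0$ and then $s\to0$ gives $\limsup j_h(v_h)\le j(v)$. Now add $(\pi)$ tested with $u_h$ to $(\pi_h)$ tested with $v_h$. As $j(u_h)\le j_h(u_h)$,

$$\alpha\|u_h-u\|_V^2\le a(u_h,v_h-u)-\langle f,v_h-u\rangle+j_h(v_h)-j(u).$$

Thus $\alpha\limsup\|u_h-u\|_V^2\le C\|v-u\|_V+j(v)-j(u)$.

The right side can be made arbitrarily small. Indeed, the truncations of $u$ converge to $u$ in $V$. Each truncation is the $V$-limit of a uniformly bounded sequence in $\mathcal D(\Omega)$ (CHAN–GLOWINSKI [1, Lemma 2.5]). In both steps $j$ converges by dominated convergence. ∎

## 3. – THE CONVERGENCE CRITERION IN THE PLANE

### 3.1. Orientation. An enlarged space

In this section $N=2$. We must assemble local approximations of quadratics into an approximation of a given function. Interpolating their products with cut-off functions is unstable on degenerate meshes, so we combine their second differences instead. Since $\Phi$ may grow arbitrarily fast, we also need to control the resulting error at every node.

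Fix an open triangle $\widehat\Omega\supset\overline\Omega$. Fix a triangulation $\mathcal S$ of its closure whose vertices are the corners of $\Omega$ and of $\widehat\Omega$, and whose edges include the sides of $\Omega$.

The *cells* are the triangles of $\mathcal T_h$, the triangles of $\mathcal S$ outside $\Omega$, and $\mathbb R^2\setminus\widehat\Omega$. A function on an open set $O$ is *cellwise affine* if it is continuous and is affine on the intersection of $O$ with each cell.

Let $W_h$ be the space of cellwise affine functions on $\mathbb R^2$ vanishing outside $\widehat\Omega$. Its degrees of freedom are the values at the interior nodes of $\mathcal T_h$ and at the corners of $\Omega$. We call these nodes *free*. At each other node of $\mathcal T_h$, and at each corner of $\widehat\Omega$, a single cell occupies an angle of at least $\pi$. The space $V_h$ consists of the elements of $W_h$ that vanish at the corners of $\Omega$.

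### 3.2. A curvature identity

Near a node $P$, write a cellwise affine function in polar coordinates as $z=z(P)+r\,g(\theta)$. Define

$$L_Pz=\int_0^{2\pi}g\,d\theta,\qquad K_P(z)=\int_0^{2\pi}(g^2-g'^2)\,d\theta .$$

With $\nabla^\perp=(-\partial_2,\partial_1)$, set

$$B(\chi;y,z)=-\int D^2\chi\,\nabla^\perp y\cdot\nabla^\perp z\,dx .$$

For $\chi\in\mathcal D(O)$, $z\in H^1(O)$ and smooth $y$, integration by parts gives

$$B(\chi;z,y)=\langle D^2z,\ \chi\operatorname{cof}D^2y\rangle,\tag{3.1}$$

because the cofactor matrix of a Hessian is divergence free.

**Lemma 3.1.** *Let $z$ be cellwise affine on $O$ and $\chi\in\mathcal D(O)$. Then*

$$B(\chi;z,z)=\sum_P\chi(P)K_P(z).$$

*Moreover, $K_P(z)\le0$ if $L_Pz=0$ or if $P$ is not free.*

**Proof.** On each cell $\sigma=\nabla^\perp z$ is constant, so $D^2\chi\,\sigma\cdot\sigma=\operatorname{div}((\sigma\cdot\nabla\chi)\sigma)$. The jump of $\sigma$ across an edge is tangential. After applying the divergence theorem, each edge therefore contributes only values of $\chi$ at its ends.

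On the edge leaving $P$ in the direction $\theta$ we have $\sigma=g\,e_\theta-g'e_r$. Its contribution to $B$ at $P$ is $\chi(P)g(\theta)\big(g'(\theta+)-g'(\theta-)\big)$. Since $g''+g=0$ between edges, these contributions sum to $\chi(P)K_P(z)$.

If $L_Pz=0$, then $K_P(z)\le0$ is Wirtinger's inequality. If $P$ is not free, note that $K_P$ is unchanged by adding an affine function to $z$. We may then assume that $g$ vanishes outside an interval of length at most $\pi$, and Poincaré's inequality gives $K_P(z)\le0$. ∎

### 3.3. Assembling approximations with pointwise control

**Lemma 3.2.** *For $1\le k\le m$, let $O_k$ be a disc, $c_k\in\mathcal D(O_k)$, and $Z_k\in H^1(O_k)$ continuous. Let $v\in H^1(\mathbb R^2)$ be continuous, vanish outside $\widehat\Omega$, and satisfy*

$$D^2v=\sum_{k=1}^mc_kD^2Z_k\quad\text{in }\mathcal D'(\mathbb R^2).\tag{3.2}$$

*Let $z_k$ be cellwise affine on $O_k$, and put $w_k=z_k-Z_k$ and $\varepsilon=\sum_k\|w_k\|_{H^1(O_k)}$. Then there is $v_h\in W_h$ such that*

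$$v_h-v=\sum_{k=1}^mc_kw_k+R,\qquad\|R\|_{H^1(\mathbb R^2)}+\|R\|_\infty\le C\varepsilon,\tag{3.3}$$

*where $C$ depends only on $\widehat\Omega$, the $O_k$ and the $c_k$.*

**Proof.** Put $c_0=-1$, $O_0=\mathbb R^2$, $Z_0=v$, $z_0=v_h$ and $w_0=v_h-v$. Fix $\chi_*\in\mathcal D(\mathbb R^2)$ with $\chi_*\ge0$ and $D^2\chi_*=-I$ on a disc containing $\widehat\Omega,O_1,\dots,O_m$.

*(i) Construction of $v_h$.* We impose

$$L_P\Big(\sum_{k=0}^mc_k(P)z_k\Big)=0\quad\text{at every free node }P,\tag{3.4}$$

omitting terms with $c_k(P)=0$. This is a square linear system for $v_h$. If $y\in W_h$ solves the homogeneous system, Lemma 3.1 gives $\|\nabla y\|_{L^2}^2=B(\chi_*;y,y)\le0$. Hence (3.4) has a unique solution.

*(ii) The basic inequality.* Let $0\le\chi\in\mathcal D(\mathbb R^2)$. On tuples $y,\tilde y\in\prod_{k=0}^mH^1(O_k)$ consider the continuous symmetric form

$$\mathcal B(y,\tilde y)=\sum_{k,l=0}^mB(\chi c_kc_l;y_k,\tilde y_l).$$

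For smooth $y$, (3.1) and (3.2) give

$$\mathcal B(Z,y)=\Big\langle\sum_{k=0}^mc_kD^2Z_k,\ \chi\sum_{l=0}^mc_l\operatorname{cof}D^2y_l\Big\rangle=0 .$$

By density this holds for all $y$. Lemma 3.1, polarized, and (3.4) now yield

$$\mathcal B(w,w)=\mathcal B(z,z)=\sum_P\chi(P)\,K_P\Big(\sum_{k=0}^mc_k(P)z_k\Big)\le0 .$$

Set

$$\xi=\sum_{k=0}^mc_k\nabla^\perp w_k,\qquad F=\sum_{k=1}^m|\nabla w_k|\,1_{O_k},$$

so that $\|F\|_{L^2}\le\varepsilon$. Expand $D^2(\chi c_kc_l)$ in $\mathcal B(w,w)$. An undifferentiated coefficient produces the factor $\xi$ after summation. A differentiated one produces a factor bounded by $CF$, since $c_0$ is constant. Therefore

$$-\int D^2\chi\,\xi\cdot\xi\le C\int(\chi+|\nabla\chi|)\,(|\xi|+F)\,F.\tag{3.5}$$

*(iii) The energy estimate.* Taking $\chi=\chi_*$ gives $\|\xi\|_{L^2}\le C\varepsilon$. The function $R=-\sum_{k=0}^mc_kw_k$ is supported in a fixed disc, and

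$$\nabla^\perp R=-\xi-\sum_{k=1}^mw_k\nabla^\perp c_k.\tag{3.6}$$

Hence $\|R\|_{H^1}\le C\varepsilon$.

*(iv) The pointwise estimate.* Fix $0\le\chi_1\in\mathcal D(B_2(0))$ with $D^2\chi_1=-I$ on $B_1(0)$. For $x_0\in\mathbb R^2$ and $r\le1$, take $\chi=r^2\chi_1((x-x_0)/r)$ in (3.5). With $e(r)=\int_{B_r(x_0)}|\xi|^2$ we obtain

$$e(r)\le C\big(e(2r)-e(r)\big)+Cr\varepsilon^2 .$$

Thus $e(r)\le\frac C{C+1}e(2r)+r\varepsilon^2$. Iterating, and using (iii), gives $e(r)\le C\varepsilon^2r^\gamma$ for some fixed $\gamma\in(0,1)$.

The embedding $H^1\subset L^4$ gives $\int_{B_r(x_0)\cap O_k}w_k^2\le Cr\varepsilon^2$ for $k\ge1$. By (3.6),

$$\int_{B_r(x_0)}|\nabla R|^2\le C\varepsilon^2r^\gamma\qquad\forall x_0,\ \forall r\le1 .$$

Morrey's Dirichlet growth theorem turns this into $|R(x)-R(x')|\le C\varepsilon|x-x'|^{\gamma/2}$ for $|x-x'|\le1$. Since $R$ is supported in a fixed disc, $\|R\|_\infty\le C\varepsilon$. ∎

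If all $c_k\ge0$ for $k\ge1$, then (3.3) and (2.1) give, uniformly in $h$,

$$E_h(v_h-v;\mathbb R^2)\le C\sum_{k=1}^mE_h(z_k-Z_k;O_k).\tag{3.7}$$

### 3.4. Proof of Theorem 2.1

For necessity, apply (2.3) to a function $v\in\mathcal D(\Omega)$ equal to $p$ on $\omega$.

Conversely, assume (2.2). Let $\mathcal A$ be the set of continuous $v\in H^1(\mathbb R^2)$, vanishing outside $\widehat\Omega$, such that $\inf_{v_h\in W_h}E_h(v_h-v;\mathbb R^2)\to0$. By (2.1), $\mathcal A$ is closed in $H^1\cap L^\infty$.

*(i) Functions vanishing outside $\Omega$.* For $v\in\mathcal D(\Omega)$,

$$D^2v=\tfrac12\partial_{11}v\,D^2(x_1^2)+\partial_{12}v\,D^2(x_1x_2)+\tfrac12\partial_{22}v\,D^2(x_2^2).$$

Split the coefficients by a finite partition of unity subordinate to the discs in (2.2). Write each piece as a difference of two nonnegative test functions on its disc. This gives (3.2) with $c_k\ge0$ and with each $Z_k$ among the six polynomials. By (3.7), $v\in\mathcal A$.

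It follows that $\mathcal A$ contains every Lipschitz function $v$ vanishing outside $\Omega$. To see this, mollify $\operatorname{sgn}(v)(|v|-\eta)^+$ and let $\eta\to0$.

*(ii) Corner functions.* Let $Y_1,\dots,Y_n$ be the hat functions of $\mathcal S$ at the corners of $\Omega$, extended by zero. We show that $Y=\pm Y_i$ belongs to $\mathcal A$.

Near a point outside $\overline\Omega$, $Y$ is cellwise affine. Near a point $x\in\overline\Omega$, choose an affine function $b$ agreeing with $Y$ on the nearby part of $\Gamma$, if there is any. This is possible at a corner too, since its two sides are not collinear.

Let $\vartheta$ be a cut-off function with small support, equal to $1$ near $x$. The function $1_\Omega\vartheta(Y-b)$ is Lipschitz, so it lies in $\mathcal A$ by (i). Near $x$, subtracting it from $Y$ leaves $b$ inside $\Omega$ and $Y$ outside. This difference is cellwise affine for every $h$.

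Thus each point has a disc $O$ on which $Y$ is approximated by cellwise affine functions in the sense of $E_h(\cdot\,;O)$. Take finitely many $c_k\ge0$, supported in such discs, with sum $1$ near the closure of $\widehat\Omega$. Then $D^2Y=\sum_kc_kD^2Y$, and (3.7) shows that $Y\in\mathcal A$.

*(iii) The boundary condition.* Let $v\in\mathcal D(\Omega)$, and let $v_h,Y_{i,h}^\pm\in W_h$ approximate $v$ and $\pm Y_i$. Each corner is a vertex of a fixed exterior triangle. Hence the vector of corner values of $v_h$ tends to $0$, and that of $Y^\pm_{i,h}$ tends to $\pm e_i\in\mathbb R^n$.

For small $h$ the convex hull of these last $2n$ vectors contains a fixed ball about $0$. So there are $\beta^\pm_{i,h}\ge0$, tending to zero, such that

$$\tilde v_h=v_h+\sum_{i,\pm}\beta_{i,h}^\pm Y_{i,h}^\pm$$

vanishes at all corners. Then $\tilde v_h\in V_h$. The numbers $E_h(Y^\pm_{i,h};\mathbb R^2)$ are bounded, so $E_h(\tilde v_h-v)\to0$. Proposition 2.1 completes the proof. ∎

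## 4. – COMPARISON OF TWO NONLINEARITIES

### 4.1. Preliminaries

From now on $\phi$ is odd and $\Psi(t)=\int_0^t\psi$. Define the even convex function

$$G(t)=(1+\Phi(t))e^{t^2}-1\quad(N=2),\qquad G(t)=\Phi(t)+t^6\quad(N=3).$$

We have $\Phi(t)\le t\phi(t)\le\Phi(2t)$, and likewise for $\psi$. Hence condition (ii) of Theorem 2.2 is equivalent to

$$\Psi(t)\le G(Ct)\quad\text{for some }C\text{ and all large }|t|.\tag{4.1}$$

For an even convex $F:\mathbb R\to\mathbb R$ with $F(0)=0$, let $\|w\|_F=\inf\{s>0:\int_\Omega F(w/s)\le1\}$.

**Lemma 4.1.** *Let $v\in\mathcal D(\Omega)$ and $v_h\in V_h$. Then $[v_h-v]_{F,h}\to0$ if and only if $\|v_h-v\|_F\to0$.*

**Proof.** The function $y=v_h-I_hv$ has the same nodal values as $v_h-v$, and their difference tends uniformly to zero. By affine invariance, $|y(P)|\le C_N|T|^{-1}\int_T|y|$ at each vertex $P$ of any simplex $T$. Jensen's inequality then gives

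$$\int_\Omega F(y)\le\sum_Pm_PF(y(P))\le\int_\Omega F(C_Ny).\qquad∎$$

### 4.2. Proof that (ii) implies (i) in Theorem 2.2

Let $v\in\mathcal D(\Omega)$. Proposition 2.1 and Lemma 4.1 provide $w_h=v_h-v$ with $\|w_h\|_V+\|w_h\|_\Phi\to0$. We claim that $\|w_h\|_G\to0$. For $N=3$ this follows from $V\subset L^6$.

For $N=2$ we use the inequality of MOSER [1]: if $U$ is bounded and open, $y\in H^1_0(U)$ and $\|\nabla y\|_{L^2}\le1$, then $\int_Ue^{4\pi y^2}\le C|U|$ with an absolute constant.

Fix $s>0$ and put $w=w_h/s$. For small $h$ we have $\|w\|_V\le\frac12$ and $\int\Phi(4w)\le1$. Let $U_k=\{|w|>2^k\}$ for $k\ge0$. Moser's inequality for $2(|w|-2^k)^+$ and Chebyshev's inequality give

$$|U_{k+1}|\le Ce^{-16\pi4^k}|U_k|,\qquad(1+\Phi(2^{k+2}))\,|U_k|\le|\Omega|+1 .$$

On $U_{k+1}\setminus U_{k+2}$ we have $G(w)\le(1+\Phi(2^{k+2}))e^{16\cdot4^k}$. Hence

$$\int_\Omega G(w)\le G(2)|\Omega|+C(|\Omega|+1)\sum_{k\ge0}e^{-16(\pi-1)4^k}\le C_1,$$

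with $C_1\ge1$ independent of $s$. By convexity $\limsup\|w_h\|_G\le C_1s$, which proves the claim.

Lemma 4.1 now gives $[w_h]_{G,h}\to0$. By (4.1), $\Psi(t)\le G(Ct)+C_2$ for all $t$. So, for each $s>0$ and small $h$,

$$\sum_Pm_P\Psi(w_h(P)/s)\le1+C_2|\Omega|.$$

By convexity again, $[w_h]_{\Psi,h}\to0$, and Proposition 2.1 applies. ∎

## 5. – MESHES THAT SEPARATE TWO NONLINEARITIES

### 5.1. Orientation

Suppose that (4.1) fails. Replacing $\psi(t)$ by $-\psi(-t)$ amounts to changing the signs of $f$ and $u_h$. We may therefore assume that there are numbers $H=H_\nu\ge\nu$, with $\nu\to\infty$, such that

$$\Psi(H)\ge G(\nu^3H).\tag{5.1}$$

We shall replace certain nodes of a convergent mesh by small spirals. Raising such a node above the mean of four neighbours will force a tall spike at the centre of its spiral. This spike will be negligible for $\|\cdot\|_V$ and for $\Phi$, but too expensive for $\Psi$.

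### 5.2. A spiral triangulation of a square

Identify $\mathbb R^2$ with $\mathbb C$. Given $d>0$ and integers $J,M\ge1$, put $n=J+M$, $t=4^{J-1}/d$, and

$$\tau_1=t,\qquad\tau_k=\tfrac14\quad(2\le k\le J),\qquad\tau_k=1\quad(J<k\le n).$$

Define

$$\rho_n=2,\qquad\rho_k=1+\tau_k\Big(1-\frac i{\rho_{k+1}}\Big)\ \ (k<n),\qquad\zeta_0=1,\qquad\zeta_k=\frac{\zeta_{k-1}}{\rho_k}.$$

Let $S_k$ be the square with vertices $A_{k,j}=i^j\zeta_k$, $j\in\mathbb Z/4\mathbb Z$, and put $r=|\zeta_J|$. By construction, every affine function $y$ satisfies

$$y(A_{k-1,j})-y(A_{k,j})=\tau_k\big(y(A_{k,j})-y(A_{k+1,j+1})\big),\qquad1\le k<n.\tag{5.2}$$

In particular, $A_{k,j}$ lies inside the segment $[A_{k-1,j},A_{k+1,j+1}]$.

Write $\rho_k=\alpha_k-i\beta_k$. For $k<n$,

$$\alpha_k=1+\tau_k\Big(1+\frac{\beta_{k+1}}{|\rho_{k+1}|^2}\Big),\qquad\beta_k=\frac{\tau_k\alpha_{k+1}}{|\rho_{k+1}|^2}.$$

Backward induction gives

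$$\beta_k\ge0,\qquad1+\tau_k\le\alpha_k\le|\rho_k|\le1+2\tau_k.\tag{5.3}$$

*Ring $k$*, for $1\le k\le n$, consists of the eight triangles

$$T_{k,j}=(A_{k-1,j},A_{k,j+1},A_{k,j}),\qquad T'_{k,j}=(A_{k-1,j},A_{k-1,j+1},A_{k,j+1}).$$

Their signed areas, divided by $|\zeta_k|^2/2$, are respectively

$$\alpha_k-\beta_k-1\ge\frac{\tau_k\tau_{k+1}}{1+\tau_{k+1}},\qquad|\rho_k|^2-\alpha_k+\beta_k\ge\tau_k(1+\tau_k),\tag{5.4}$$

where $\tau_{n+1}=1$. Cut $S_n$ along a diagonal. All triangles are positively oriented, and their oriented boundaries add up to $\partial S_0$. Counting winding numbers shows that they triangulate $S_0$. By (5.3) and (5.4), the rings $k\ge2$ are uniformly shape regular, with diameters comparable to $|\zeta_k|$.

Put $d_1=1$ and $d_{k+1}=d_k/\tau_k$. Then $d_k=4^{k-J-1}d$ for $2\le k\le J+1$, and $d_k=d$ for $k>J$. Set

$$\Lambda=\sum_{k=2}^nd_k,\qquad g=\sum_{k=2}^nd_k1_{S_{k-1}}.$$

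Since $|\zeta_{k-1}|\le(3/2)^{J+1-k}r$ for $2\le k\le J+1$, we have

$$Md\le\Lambda\le2Md,\qquad0\le g\le\Lambda,\qquad\int g\le CMd\,r^2.\tag{5.5}$$

If $y$ satisfies (5.2), the means $\bar y_k=\frac14\sum_jy(A_{k,j})$ satisfy

$$\bar y_n-\bar y_1=\Lambda(\bar y_1-\bar y_0).\tag{5.6}$$

**Lemma 5.1.** *Let $t\ge1$. Let $z$ be continuous on $S_0$ and affine on each triangle $(0,i^j,i^{j+1})$, with $|z|\le1$. There is a continuous $y$, piecewise affine on the spiral triangulation and satisfying (5.2), such that $e=y-z$ vanishes on $\partial S_0$ and*

$$|e|+|e-x\cdot\nabla e|\le C(t^{-1}+g),\qquad\int_{S_0}|\nabla e|^2\le C(t^{-1}+Md^2).$$

*The constant $C$ is absolute.*

**Proof.** For affine $z$ take $y=z$. By linearity, two cases remain.

- For $z=1-|x_1|-|x_2|$, take $y(A_{k,j})=d_1+\dots+d_k$.
- For $z=|x_1|-|x_2|$, take $y(A_{k,j})=(-1)^j\mu_k$. Here $\mu_n=0$ and $\mu_{k-1}=(1+\tau_k)\mu_k+\tau_k\mu_{k+1}$ for $k<n$, normalized by $\mu_0=1$. Then $0\le\mu_k\le t^{-1}(4/5)^{k-1}$ for $k\ge1$.

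In both cases (5.2) holds and $y(A_{1,j})=z(0)+O(1/t)$. Also $|\zeta_1|\le1/t$.

Consider ring $1$. The triangle $T_{1,j}$ has area at least $c/t$ by (5.4). Its short side has length $O(1/t)$, and $y$ varies by $O(1/t)$ along it. So $\nabla y$ is bounded there. The triangle $T'_{1,j}$ and its vertex values are $O(1/t)$ perturbations of $(i^j,i^{j+1},0)$ and the values of $z$.

Consequently, on ring $1$, $e=O(1/t)$ and $\nabla e$ is bounded. Moreover $\nabla e=O(1/t)$ outside a set of area $O(1/t)$. The quantity $y-x\cdot\nabla y$ is constant on each triangle, and evaluation at an inner vertex shows that it equals $z(0)+O(1/t)$. Since $z-x\cdot\nabla z=z(0)$, the estimates hold on ring $1$.

Inside $S_1$ we have $|z-z(0)|\le C/t$, $|\nabla z|\le C$ and $|y-z(0)|\le t^{-1}+g$. On ring $k\ge2$, shape regularity gives $|\zeta_k||\nabla y|\le C(d_k+\mu_{k-1})$. On $S_n$, $y$ is constant. The pointwise bound follows, and so does the energy bound, because $\sum_{k\ge2}(d_k^2+\mu_{k-1}^2)\le C(Md^2+t^{-2})$. ∎

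For $N=3$, place $S_0$ in the plane $x_3=0$ of the octahedron $|x_1|+|x_2|+|x_3|\le1$. Join each spiral triangle to the two points $\pm re_3$. Fill the remainder with the eight tetrahedra spanned by a side of $S_0$ and one of the segments $\pm[r,1]e_3$.

Let $z$ be continuous on the octahedron and affine on each octant, with $|z|\le1$. Use the values of $y$ on $S_0$ and those of $z$ at the other nodes. The resulting error is

$$\tilde e(x',x_3)=\lambda\,e(x'/\lambda),\qquad\lambda=1-|x_3|/r,$$

on the thin bipyramid, and zero outside it. By Lemma 5.1,

$$|\tilde e|\le C\big(t^{-1}+g(x')1_{\{|x_3|<r\}}\big),\qquad\int|\nabla\tilde e|^2\le Cr(t^{-1}+Md^2)+\frac Cr\Big(t^{-2}+\int g^2\Big).\tag{5.7}$$

### 5.3. Choice of the parameters

For each $\nu$ choose

$$\begin{aligned}N=2:&\quad d=(\nu^2H)^{-1},&&M=\lceil\nu^3H^2\rceil,&&r_*^2=d^2/(1+\Phi(\nu^2H));\\N=3:&\quad d=\nu H,&&M=1,&&r_*^3=1/G(\nu^2H).\end{aligned}$$

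Let $J$ be the least positive integer for which $r\le r_*$. For $J=1$, (5.3) gives $r\ge r_*/3$. Increasing $J$ by one multiplies $t$ by $4$ and inserts one new factor, of modulus at most $3/2$, in the product $\rho_2\cdots\rho_J$. It therefore divides $r$ by at most $12$. Hence $r_*/12\le r\le r_*$.

In both dimensions,

$$\nu H\le\Lambda\le4\nu H,\qquad r^N\Phi(\nu^2H)\le1.\tag{5.8}$$

For $N=2$, we have $t\ge1/d\to\infty$ and $Md^2\le2/\nu$.

For $N=3$, we have $rd^2\le\nu^{-2}$. Since $3/2<4^{1/3}$,

$$r^{-1}\le(1+2t)(3/2)^{J-1}\le(1+2t)(td)^{1/3}\le(1+2t)\,t^{1/3}r^{-1/6}.$$

Thus $t\to\infty$ and $rt^2\ge cr^{-1/4}\to\infty$. Also $\int g^2\le Cd^2r^2$ by (5.5).

It follows that the error ($e$ if $N=2$, $\tilde e$ if $N=3$) tends to zero in $H^1$. It also tends to zero for $\|\cdot\|_\Phi$. Indeed, let $\tilde g=g$ if $N=2$ and $\tilde g=g(x')1_{\{|x_3|<r\}}$ if $N=3$. Convexity, (5.5) and (5.8) give

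$$\int\Phi(\nu\tilde g/4)\le\frac{\Phi(\nu^2H)}{4\nu H}\int\tilde g\le C.$$

So the error has $\Phi$-seminorm $O(t^{-1}+\nu^{-1})$.

Finally,

$$|\zeta_n|^2\,r^{N-2}\,\Psi(H)\to\infty.\tag{5.9}$$

For $N=2$, $|\zeta_n|\ge3^{-M}r$, so by (5.1) the expression is at least $c\,d^2\,9^{-M}e^{\nu^4H^2}$. For $N=3$, $|\zeta_n|=r/2$ and $G(\nu^3H)\ge\nu G(\nu^2H)$, so it is at least $c\nu$.

### 5.4. The background mesh

Let $\Omega=(0,1)^N$, and let $1/\ell\ge2$ be an integer. Take the grid with step $\ell$ in $x_1$ and step $\ell^3$ in the other directions. A node is *even* if its indices have even sum.

From each box cut off the corner simplex at each even vertex. For $N=2$ these two triangles fill the box. For $N=3$ one central tetrahedron remains. This gives a conforming mesh; let $Z\subset V$ be its finite element space and $I$ its interpolation operator.

**Lemma 5.2.** *With constants independent of $\ell$:*

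*(a) $\|Iv-v\|_{W^{1,\infty}}\le C_v\ell$ for $v\in\mathcal D(\Omega)$.*

*(b) Suppose $z\in Z$, $\|z\|_V\le1$, and at each interior even node $z$ is at most the mean of its four neighbours in the $x_1$ and $x_2$ directions. Then $\int_\Omega z\le C\ell$.*

**Proof.** (a) On a box, $v$ is a smooth function of $x_1$, plus an affine function, plus a remainder of size $O(\ell^4)$ with gradient $O(\ell)$. The first term is interpolated as in one dimension. The interpolant of the remainder has gradient $O(\ell^4/\ell^3)$.

(b) Put $Dz(P)=2z(P)-z(P+\ell e_1)-z(P-\ell e_1)$. At an interior even node, $Dz$ is at most the sum of the absolute increments of $z$ on the two adjacent $x_2$-edges. An interior odd node has an interior even $x_2$-neighbour. The values of $Dz$ at these two nodes differ by a fixed combination of three $x_2$-increments.

Each such increment is at most $\ell^3|\nabla z|$ on an adjacent simplex. In the nodal Euclidean norm weighted by the box volume, we obtain $\|(Dz)^+\|\le C\ell^3$. On each grid line parallel to $e_1$, with zero end values, $D^{-1}$ has nonnegative entries and norm at most $\ell^{-2}$. Hence $\|z^+\|\le C\ell$, and $\int z=\sum_Pm_Pz(P)\le C\ell$. ∎

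### 5.5. End of the proof of Theorem 2.2

We use the following observation twice. Suppose $v_m\rightharpoonup v$ in $V$, and $v_m$ is affine on simplices converging to a nondegenerate simplex $T$. Then $v$ is affine on $T$, and the vertex values converge.

*(i) Insertion of the spirals.* Fix $\ell$. The stars of the interior even nodes have disjoint interiors. Each is an axis-scaled copy of $S_0$ or of the octahedron. Replace its triangulation by the one of Sec. 5.2, in the $(x_1,x_2)$-plane; this does not subdivide its boundary. Let $Z_\nu\subset V$ consist of the piecewise affine functions on the new mesh that satisfy (5.2) in every star.

By Sec. 5.3, every $z\in Z$ is a limit of elements of $Z_\nu$ for $\|\cdot\|_V+\|\cdot\|_\Phi$.

Now let $z_\nu\in Z_\nu$ satisfy

$$\|z_\nu\|_V\le1,\qquad z_\nu(A_{n,j})\le H_\nu\ \text{ for all }j\text{ and all stars}.\tag{5.10}$$

By the observation, any weak cluster point $z$ lies in $Z$. Along the corresponding subsequence, the values at the $A_{0,j}$ converge to those of $z$.

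The values at the $A_{1,j}$ converge to the value of $z$ at the centre of the star. For $N=2$ this follows from the triangles $T'_{1,j}$. For $N=3$, the values at $\pm re_3$ converge to that value. The tetrahedron over $T'_{1,j}$ has volume at least $cr$, so

$$|z_\nu(A_{1,j+1})-z_\nu(re_3)|\le C(t^{-1}+r)\,r^{-1/2}\to0 .$$

By (5.6), (5.8) and (5.10), the means of $y=z_\nu$ satisfy $\bar y_1-\bar y_0\le(H+C)/(\nu H)\to0$. So $z$ satisfies the hypotheses of Lemma 5.2(b). With a constant $C_0$ independent of $\ell$,

$$\limsup_{\nu\to\infty}\int_\Omega z_\nu\le C_0\ell.\tag{5.11}$$

*(ii) Enforcing (5.2) by thin simplices.* Fix $\nu$ too. Let $\mathbf n_k$ be the unit normal to $[\zeta_{k-1},i\zeta_{k+1}]$ pointing away from $i\zeta_k$. For small $\delta>0$, keep $\zeta_0,\zeta_1$ and define $\zeta_2^\delta,\dots,\zeta_n^\delta$ successively by

$$\zeta_k^\delta=\frac{\zeta_{k-1}^\delta+i\tau_k\zeta_{k+1}^\delta}{1+\tau_k}+\delta\,\mathbf n_k,\qquad1\le k<n.$$

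Move $A_{k,j}$ to $i^j\zeta_k^\delta$. The union $T_{k,j}\cup T'_{k+1,j}$, which was a triangle, becomes a strictly convex quadrilateral. Exchange its diagonal. For $N=3$, join the new triangles to $\pm re_3$ as before. We obtain an ordinary conforming mesh $\mathcal T^\delta$.

As $\delta\to0$, only the triangles $(A_{k-1,j},A_{k,j},A_{k+1,j+1})$, or the tetrahedra over them, degenerate. Every node belongs to a simplex that does not degenerate.

Given $y\in Z_\nu$, let $y^\delta$ have the same nodal values on $\mathcal T^\delta$. On a thin simplex, (5.2) says that its derivative in the direction $i^j\mathbf n_k$ is zero. Its derivatives along the long edge and, if $N=3$, towards the apex are bounded. Hence $\nabla y^\delta$ is bounded, and $y^\delta\to y$ in $V$ and uniformly.

*(iii) The discrete solutions.* Let $u^\delta$ solve the lumped problem for $-\Delta u+\psi(u)=1$ on $\mathcal T^\delta$. Testing with $u^\delta$ gives

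$$\|u^\delta\|_V^2+\sum_Pm_P\Psi(u^\delta(P))\le\int_\Omega u^\delta\le\|u^\delta\|_V .$$

Both terms on the left are therefore at most $1$. For small $\delta$, the nodes $A_{n,j}$ have mass at least $c_\ell|\zeta_n|^2r^{N-2}$. By (5.9), $u^\delta(A_{n,j})\le H$ if $\nu$ is large.

By the observation, any weak cluster point of $(u^\delta)$ as $\delta\to0$ is piecewise affine. It is continuous, since it belongs to $V$. It is affine on each $T_{k,j}\cup T'_{k+1,j}$, so it satisfies (5.2). Thus it belongs to $Z_\nu$ and satisfies (5.10). From (5.11),

$$\limsup_{\nu\to\infty}\ \limsup_{\delta\to0}\ \|u^\delta\|_V^2\le C_0\ell .$$

*(iv) The mesh sequence.* For each $\ell$, choose $\nu$ large and then $\delta$ small. Since $Z$ is finite dimensional, we obtain a mesh with $h\le C\ell$ such that $\|u_h\|_V^2\le2C_0\ell$ and

$$\inf_{v_h\in V_h}\big(\|v_h-z\|_V+\|v_h-z\|_\Phi\big)\le\ell\,\|z\|_V\qquad\forall z\in Z .$$

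Let $\ell\to0$, and take $z=Iv$ for $v\in\mathcal D(\Omega)$. Lemma 5.2(a), Lemma 4.1 and Proposition 2.1 show that this sequence is $\phi$-convergent. For $\psi$ and $f=1$, however, $u_h\to0$, and $0$ is not the exact solution. This proves that (i) implies (ii), together with the last assertion of Theorem 2.2. ∎

## 6. – CONCLUSION

Theorem 2.2 has the following concrete consequences.

(i) For $\psi(t)=\sinh t$ or $\psi(t)=t^7$, every plane mesh sequence that converges for all linear problems also converges for $\psi$. In three dimensions this is false.

(ii) In the plane, the classes of convergent mesh sequences for $t\,e^{|t|^\gamma}$, $\gamma\ge2$, decrease strictly with $\gamma$. In space the same holds for $|t|^{\gamma-1}t$, $\gamma\ge5$.

(iii) No mesh condition independent of $\phi$ can be necessary and sufficient for each $\phi$. In particular, the gauge in (2.2) cannot be dropped in general.

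We have not proved a three-dimensional analogue of Theorem 2.1, nor Theorem 2.2 for non-odd $\phi$ or for $N\ge4$.
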